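\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}

\title{Label-Optimal Selective Sampling in Polynomial Time\\ under Tsybakov Noise and Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study selective sampling for halfspaces in $\reals^d$ when instances are isotropic log-concave and labels carry Tsybakov noise with exponent $\alpha\in(0,1]$. Even for a fixed target, known efficient algorithms need polynomially more labels than the statistical optimum whenever $\alpha<1$. We close this gap with a second-order sampler. It reaches disagreement $\epsilon$ with the target from $\tO(d\epsilon^{-(2-2\alpha)/\alpha})$ labels and $\tO(d\epsilon^{-(2-\alpha)/\alpha})$ instances, and both counts are optimal up to logarithms. If the target drifts by a total of $P\ge1$ over $T$ rounds and $Q$ labels are allowed, the sampler disagrees with it on a fraction
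$\tO\big((dP/Q)^{\alpha/(2-\alpha)}+(dP/T)^{\alpha/2}\big)$
of the rounds. We prove a matching lower bound. The sampler is told neither the drift nor the noise. Finally, when $\epsilon$ measures excess risk, we show that statistical query algorithms cannot improve our label exponent, although inefficient algorithms can.
\end{abstract}

\section{Introduction}

A selective sampler classifies a stream of instances and pays for the labels that it chooses to see. The basic question is how its mistakes trade against its queries. Two things make this hard in applications such as spam filtering: the best classifier changes over time, and the labels that the sampler most wants tend to be the noisiest.

Linear samplers are often built on the second-order perceptron \cite{CCG}. They query when the margin is small, either in absolute terms \cite{CGZ} or relative to a variance estimate \cite{DGS}. Moroshko and Crammer \cite{MC} extended this approach to drifting targets and bounded its mistakes by the hinge loss of a comparison sequence. Their analysis does not determine the trade-off between queries and mistakes, and their tuning needs the amount of drift. They point out both problems.

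With noisy labels, a hinge loss bound does not say that the learner approaches the target. Efficient convergence appears to require an assumption on the instances \cite{DK}, and the standard one is log-concavity. The standard noise model is that of Tsybakov \cite{Tsy}, which allows labels arbitrarily close to coin flips on a small set. For this pair of assumptions the statistical picture is well understood \cite{BL,WS}, but the optimal methods minimize the empirical $0$-$1$ loss. The first polynomial-time learner is due to Diakonikolas et al.\ \cite{DKKTZ21}. Zhang and Li \cite{ZL} and Li and Zhang \cite{LZ} reduced its label cost for restricted ranges of $\alpha$. To our knowledge, a polynomial gap remained for every $\alpha<1$, as Table~\ref{tab} shows.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & \textbf{Range} & \textbf{Efficient} & \textbf{Labels}\\ \hline
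\cite{BL,WS} & all $\alpha$ & no & $\tO(d\,\epsilon^{-(2-2\alpha)/\alpha})$\\ \hline
\cite{DKKTZ21} & all $\alpha$ & yes & $(d/\epsilon)^{O(1/\alpha)}$\\ \hline
\cite{ZL} & $\alpha>1/2$ & yes & $\tO(d\,\epsilon^{-(2-2\alpha)/(2\alpha-1)})$\\ \hline
\cite{LZ} & $\alpha>1/3$ & yes & $\tO(d\,\epsilon^{-(8-6\alpha)/(3\alpha-1)})$\\ \hline
This work & all $\alpha$ & yes & $\tO(d\,\epsilon^{-(2-2\alpha)/\alpha})$\\ \hline
\end{tabular}
\caption{Labels sufficient for disagreement $\epsilon$ with a fixed homogeneous halfspace, under Tsybakov noise and an isotropic log-concave distribution.}
\label{tab}
\end{table}

Less is known under drift. In the model of Helmbold and Long \cite{HL} the target moves by at most $\Delta$ per round. For noiseless labels, uniform instances and known $\Delta$, Hanneke, Kanade and Yang \cite{HKY} improved on Crammer et al.\ \cite{CEMV} with an efficient sampler whose mistake and query rates are both $\tO(\sqrt{d\Delta})$. Ma et al.\ \cite{MCDD} treat bounded noise with a margin and full supervision. They bound the error by the maximal noise rate plus a drift term.

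We give one efficient algorithm for the stationary and drifting settings. Without drift it attains the last row of Table~\ref{tab}, and it uses an optimal number of instances as well (Theorem~\ref{thm:static}). With drift it attains the minimax trade-off between mistakes and queries for every label budget, without knowing the drift or the noise (Theorem~\ref{thm:drift}, Corollary~\ref{cor} and Theorem~\ref{thm:lower}). All optimality claims are up to logarithmic factors.

These results concern disagreement with the target, which bounds excess risk from above. For excess risk itself, inefficient methods need only $\tO(d\epsilon^{-(2-2\alpha)})$ labels \cite{BL}. Theorem~\ref{thm:sq} shows that this rate is out of reach for efficient statistical query algorithms, for which our exponent $(2-2\alpha)/\alpha$ is a lower bound.

\section{Problem setting}

Let $d,T\ge3$. Unit vectors $u_1,\dots,u_T\in\reals^d$, the targets, are fixed in advance. Their total drift is $P=\sum_{t=2}^T\|u_t-u_{t-1}\|$. On round $t$ the learner receives a random instance $x_t$ and predicts $\hat y_t\in\{-1,+1\}$. It then chooses $Z_t\in\{0,1\}$ and sees the label $y_t\in\{-1,+1\}$ only if $Z_t=1$. The law of $(x_t,y_t)$ may depend on $t$ and on the past. Conditionally on the past, it satisfies two assumptions.

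\paragraph{Instances.} There is a known constant $R\ge1$ such that the projection of $x_t$ on any three-dimensional subspace has a density $p$ with
\begin{equation}\label{eq:reg}
p(z)\ge 1/R\ \text{ for }\|z\|\le 1/R,\qquad p(z)\le R\,e^{-\|z\|/R}\ \text{ for all }z .
\end{equation}
Every isotropic log-concave distribution satisfies \eqref{eq:reg} with a universal $R$. See \cite{LV} for the lower bound and \cite{KLT} for the upper bound.

\paragraph{Labels.} We have $\E[y_t\mid x_t]=h_t(x_t)\sign(u_t\cdot x_t)$ for some function $h_t$ with values in $[0,1]$. There is a nondecreasing \emph{noise profile} $\beta:(0,1]\to[0,1]$, unknown to the learner, such that
\begin{equation}\label{eq:noise}
\Pr\big[h_t(x_t)<\beta(r)\big]\le r\qquad\text{for all }r\in(0,1].
\end{equation}
\emph{Tsybakov noise} with exponent $\alpha$ is the case
\[
\beta(r)=\beta_0r^{\nu},\qquad \nu=(1-\alpha)/\alpha,\qquad 0<\beta_0\le 1 .
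\]
For $\alpha=1$ this is Massart noise. Nothing is assumed about where $h_t$ is small.

\paragraph{Performance.} We count mistakes against the target on all rounds, queried or not:
\[
M=\sum_{t=1}^T\one[\hat y_t\ne\sign(u_t\cdot x_t)] .
\]
On the noisy labels, the expected number of errors of the learner exceeds that of the targets by at most $\E M$. A learner has \emph{budget} $Q\in[1,T]$ if $\E\sum_tZ_t\le Q$.

The letters $c$ and $C$ denote positive constants that may change from line to line. In the upper bounds they depend only on $R$. We put
\[
B=C_0\ln(dT),
\]
where $C_0$ is large enough in terms of these constants. The notation $\tO$ hides a power of the logarithm of the problem parameters, and this power may depend on $\alpha$. We count exact arithmetic operations, charging $O(d^3)$ for an eigendecomposition.

\section{Algorithms}

We first explain the obstacle. Let $\omega$ be a unit target, $\phi$ an instance, and $\xi=\omega\cdot\phi$. A vector $w$ that follows the gradients $y\phi$ has small regret, which means that the sum of the terms $y\xi-y\,w\cdot\phi$ is small. The first term has conditional mean $h|\xi|\ge0$ and acts as a signal. The second is a bias. The regret-based learners of \cite{ZSA,ZL} suppress the bias by querying only in a very thin band around the hyperplane of $w$. Under Tsybakov noise, so thin a band may hold almost no signal.

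We keep the band wide and cancel the bias exactly. A second learner maintains a positive definite matrix $U$ of trace one and competes with $\omega\omega^\top$. It is given the loss matrix $ys\,\phi\phi^\top$, where $s=(w\cdot\phi)/(\phi^\top U\phi)$. The two instantaneous regrets add up to
\begin{equation}\label{eq:cancel}
y(\xi-w\cdot\phi)+ys\,(\phi^\top U\phi-\xi^2)=y\xi(1-s\xi).
\end{equation}
If $|s\xi|\le1/2$, the right side has conditional mean at least $h|\xi|/2$, wherever the noise is placed. So we may query whenever the margin $|w\cdot\phi|$ is small relative to $\phi^\top U\phi$. This region is large unless $U$ is nearly of rank one. In that case we call the round \emph{confident} and penalize the leading eigenvector of $U$. A direction that survives many penalties must be close to $\pm\omega$.

The query rule resembles that of \cite{DGS}, although the matrix is a different one. The update of $U$ is matrix exponentiated gradient \cite{TRW} with fixed-share mixing \cite{HW,WK}. Nonnegative reweightings and second moments were used against Tsybakov noise in \cite{DKKTZ21}, to certify that a given hypothesis is wrong. Identity \eqref{eq:cancel} is the new ingredient. It removes the need to search for a certificate for each hypothesis.

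As in margin-based active learning \cite{BBZ,ABL}, we work inside a band of width $\theta\in(0,1]$ around a unit \emph{anchor} $a$. We rescale by
\begin{equation}\label{eq:scale}
S=aa^\top+\theta(I-aa^\top),\qquad \phi(x)=Sx/\theta,\qquad \omega_t=S^{-1}u_t/\|S^{-1}u_t\| .
\end{equation}
Then $\sign(\omega_t\cdot\phi(x))=\sign(u_t\cdot x)$. Figure~\ref{fig} gives the resulting procedure, \textsc{Probe}. It also gives \textsc{Orient}, which decides between $v$ and $-v$. Both take a query rate $q\in(0,1]$.

\begin{figure}[t]
\hrule\medskip
\textbf{\textsc{Probe}$(a,\theta,n)$}\\
\textbf{Parameters:} $\rho=\min\{\theta,q\}$, \ $m=n\rho$, \ $\eta=1/(B^2\sqrt{dm})$, \ $\kappa=2B^3/n$. Fail if $m<dB^7$.\\
\textbf{Initialize:} $w=0$ and $U=I/d$.\\
\textbf{For} each of the next $n$ rounds $t$, put $\phi=\phi(x_t)$ and $L=0$, and do:
\begin{itemize}\setlength{\itemsep}{0pt}
\item If $\lambda_{\max}(U)\ge1-B^{-2}$, the round is confident. Let $v_t$ be a leading unit eigenvector of $U$ and set $L=\kappa v_tv_t^\top$.
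\item Otherwise, if
\begin{equation}\label{eq:rule}
|a\cdot x_t|\le\theta,\qquad \|\phi\|\le B\sqrt d,\qquad 2B\,|w\cdot\phi|\le\min\{1,\phi^\top U\phi\},
\end{equation}
query $y_t$ with probability $\rho/\theta$. After a query set $L=\eta y_t\frac{w\cdot\phi}{\phi^\top U\phi}\phi\phi^\top$, and then replace $w$ by the projection of $w+\eta y_t\phi$ on the unit ball.
\item Set $U\leftarrow\big(1-\frac1n\big)\dfrac{\exp(\ln U-L)}{\tr\exp(\ln U-L)}+\dfrac{I}{dn}$.
\end{itemize}
\textbf{Output:} Let $G$ be the set of confident rounds. If $|G|\ge n/2$, return a leading unit eigenvector of $\sum_{t\in G}v_tv_t^\top$. Otherwise fail.

\medskip
\textbf{\textsc{Orient}$(v,n)$}\\
On each of the next $n$ rounds, if $|v\cdot x_t|\ge1/(2R)$, query with probability $q$. Let $Y$ be the sum of $y_t\sign(v\cdot x_t)$ over these queries. Return $\sign(Y)v$ if $|Y|>B\sqrt{nq}$, and fail otherwise.
\medskip\hrule
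\caption{The two procedures used by CAST.}
\label{fig}
\end{figure}

Let $\theta_k=2^{-k}$. A \emph{run} of depth $K$ and phase length $n$ occupies a window of $(K+2)n$ rounds.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item It calls \textsc{Probe} with $\theta=1$ and an arbitrary anchor, and passes the result to \textsc{Orient}. The output is $a_0$.
\item For $k=1,\dots,K$ it obtains $v$ from \textsc{Probe}$(a_{k-1},\theta_k,n)$, negates $v$ if $v\cdot a_{k-1}<0$, and sets $a_k=Sv/\|Sv\|$. Here $S$ is the matrix of that call.
\end{enumerate}
After a failure the run idles until its window ends, and keeps the vectors that it has produced.

The full algorithm is CAST, for certified adaptive selective tracker. It sets $K=\lceil\log_2T\rceil$ and $q=Q/(B^2T)$. For each $n\in\{1,2,4,\dots\}$ in parallel, it cuts time into consecutive windows of length $(K+2)n$ and executes a fresh run in every complete window. Each run uses only the labels that it requested.

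To predict on round $t$, CAST considers the windows that have ended. Among those that produced a vector $a_k$, it takes one with the latest starting time and calls its vector $b_k$. Let $\hat k$ be the largest $k$ such that $b_0,\dots,b_k$ exist and $\|b_j-b_{j-1}\|\le2\theta_j$ for $1\le j\le k$. This is a selection rule in the style of Lepski \cite{Lep}. The prediction is $\sign(b_{\hat k}\cdot x_t)$, or $+1$ if $b_0$ does not exist. A round costs $O(d^3\log T)$ operations.

\section{Analysis}

We state the guarantees for the drifting and stationary settings, and then prove them together.

\begin{theorem}\label{thm:drift}
Under \eqref{eq:reg} and \eqref{eq:noise}, CAST has budget $Q$. For every target sequence and every $\theta\in[1/T,1]$,
\[
\E M\le CT\theta+B^{42}\,\frac{d(1+P)}{\beta(\theta/B^7)^2}\left(\frac TQ+\frac1\theta\right).
\]
\end{theorem}

\begin{theorem}\label{thm:static}
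Let the examples be i.i.d.\ with a fixed target $u$, under \eqref{eq:reg} and Tsybakov noise. There is a polynomial-time algorithm that is given $\epsilon,\delta\in(0,1/2]$, but not $\alpha$ or $\beta_0$, and has the following guarantee. With probability at least $1-\delta$ it returns a vector $a$ with $\Pr[\sign(a\cdot x)\ne\sign(u\cdot x)]\le\epsilon$, after using
\[
\tO\big(d\,\beta_0^{-2}\epsilon^{-(2-2\alpha)/\alpha}\big)\text{ labels}\qquad\text{and}\qquad\tO\big(d\,\beta_0^{-2}\epsilon^{-(2-\alpha)/\alpha}\big)\text{ instances.}
\]
\end{theorem}

\begin{remark}
Both algorithms adapt for the same reason. With high probability, a vector returned by \textsc{Probe} during a period of small drift is accurate, however noisy the labels are. The profile $\beta$ only determines how large $n$ must be for a vector to be returned.
\end{remark}

We use two standard inequalities. The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X$ and $Y$. Freedman's inequality \cite{Fr} concerns martingale differences that are at most $b$ and whose conditional variances sum to at most $v$. It states that their sum exceeds $\lambda$ with probability at most $\exp(-\lambda^2/(2v+2b\lambda/3))$.

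The next lemma collects all that we need from \eqref{eq:reg}. It is proved in the supplementary material.

\begin{lemma}\label{lem:geo}
Let $x$ satisfy \eqref{eq:reg}, let $\phi=\phi(x)$ be as in \eqref{eq:scale}, and define the measure $\mu(E)=\theta^{-1}\Pr[x\in E,\ |a\cdot x|\le\theta]$. For all unit vectors $v,v'$, all $r>0$ and all $b\in(0,1]$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\mu(\reals^d)\le C$, \ $\mu(|v\cdot\phi|\le r)\le Cr$, \ and \ $\mu(|v\cdot\phi|>r)\le Ce^{-r/C}$.
\item[(b)] $\int_{|v'\cdot\phi|\le b}\min\{1,(v\cdot\phi)^2\}\,d\mu\ge cb\,(1-(v\cdot v')^2)$.
\item[(c)] $\Pr[|v\cdot x|\ge r]\le Ce^{-r/C}$, \ $\Pr[|v\cdot x|\ge1/(2R)]\ge c$, \ and \ $\Pr[\sign(v\cdot x)\ne\sign(v'\cdot x)]\le C\|v-v'\|$.
\end{enumerate}
\end{lemma}

The main step is the analysis of one call to \textsc{Probe}. We number the rounds of the call $1,\dots,n$, where $n\le T$, and condition on the history before it. This fixes the anchor and all the $\omega_t$.

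\begin{lemma}\label{lem:probe}
Suppose that $\sum_{t=2}^n\|\omega_t-\omega_{t-1}\|\le1/B$. With probability at least $1-T^{-3}$, the call makes at most $Bm$ queries and both of the following hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] If it returns $v$, then $\min\{\|v-\omega_1\|,\|v+\omega_1\|\}\le8/B$.
\item[(ii)] If $m\ge dB^{37}/\beta(\theta/B^7)^2$, then it returns a vector.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $n\ge m\ge dB^7$, since otherwise the call fails at once and there is nothing to prove. Let $w_t,U_t$ be the values at the start of round $t$, and let $\phi_t,L_t$ be the values used in it. Let $Z_t$ indicate a query by this call, and let $\E_t$ denote expectation given the history before round $t$. Put
\[
\xi_t=\omega_t\cdot\phi_t,\qquad s_t=\frac{w_t\cdot\phi_t}{\phi_t^\top U_t\phi_t},\qquad
g_t=Z_t\,y_t\xi_t(1-s_t\xi_t)\,\one[|\xi_t|\le B].
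\]
On a queried round $|s_t|\le1/(2B)$ by \eqref{eq:rule}. Hence $|g_t|\le 3B/2$ and
\begin{equation}\label{eq:pos}
\E_tg_t\ge\tfrac12\,\E_t\big[Z_t\,h_t(x_t)\,|\xi_t|\,\one[|\xi_t|\le B]\big]\ge0 .
\end{equation}

\emph{Step 1: a good event.} We claim that with probability at least $1-T^{-3}$,
\begin{equation}\label{eq:event}
\sum_tZ_t\le Bm,\qquad |\xi_t|\le B\text{ whenever }Z_t=1,\qquad \sum_t\E_tg_t\le\sum_tg_t+B^2\sqrt m .
\end{equation}
Lemma~\ref{lem:geo}(a) gives $\E_tZ_t\le C\rho$, so $\E\exp(\sum_tZ_t)\le e^{2Cm}$. The first condition therefore fails with probability at most $e^{(2C-B)m}$. The second fails with probability at most $nCe^{-B/C}$, again by Lemma~\ref{lem:geo}(a). For the third, the differences $\E_tg_t-g_t$ are at most $3B$ and have total conditional variance at most $CB^2m$. Freedman's inequality bounds its failure probability by $e^{-B/C}$. The claim follows from the choice of $C_0$. We assume \eqref{eq:event} from now on.

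\emph{Step 2: a potential.} Put $\omega_{n+1}=\omega_n$ and
\[
\Phi_t(\omega)=\tfrac12\|w_t-\omega\|^2-\omega^\top(\ln U_t)\,\omega .
\]
This is nonnegative, and $\Phi_1(\omega_1)=\frac12+\ln d$. Projection on the unit ball does not increase the distance to $\omega_t$, so
\begin{equation}\label{eq:w}
\tfrac12\|w_{t+1}-\omega_t\|^2-\tfrac12\|w_t-\omega_t\|^2\le-\eta Z_ty_t(\xi_t-w_t\cdot\phi_t)+\tfrac12Z_t\eta^2dB^2 .
\end{equation}

On a queried round, \eqref{eq:rule} gives
\[
\|L_t\|=\eta|s_t|\|\phi_t\|^2\le\eta dB/2\le1,\qquad
\tr(U_tL_t^2)=\eta^2|s_t|\,|w_t\cdot\phi_t|\,\|\phi_t\|^2\le\eta^2d/4 .
\]
On a confident round $\|L_t\|=\kappa\le1$ and $\tr(U_tL_t^2)\le\kappa^2$. In all cases $e^{-L_t}\preceq I-L_t+L_t^2$, so the Golden--Thompson inequality yields
\[
\ln\tr\exp(\ln U_t-L_t)\le-\tr(U_tL_t)+\tr(U_tL_t^2).
\]
Mixing with the identity preserves eigenvectors. It lowers the logarithm of each eigenvalue by at most $-\ln(1-1/n)\le2/n$. Therefore
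\begin{equation}\label{eq:U}
-\omega_t^\top(\ln U_{t+1}-\ln U_t)\,\omega_t\le-\big(\tr(U_tL_t)-\omega_t^\top L_t\omega_t\big)+\tr(U_tL_t^2)+2/n .
\end{equation}

Add \eqref{eq:w} and \eqref{eq:U}. On a queried round the first-order terms sum to $-\eta g_t$, by \eqref{eq:cancel} and \eqref{eq:event}. On a confident round they sum to at most $-\kappa(e_t-B^{-2})$, where $e_t=1-(v_t\cdot\omega_t)^2\ge0$. On other rounds they vanish. Over all rounds, the remaining terms total at most $Bm\,\eta^2dB^2+n\kappa^2+2\le4$.

We also have $\|w_{t+1}\|\le1$ and $\|\ln U_{t+1}\|\le\ln(dn)$. Since the $\omega_t$ are unit vectors,
\[
\Phi_{t+1}(\omega_{t+1})-\Phi_{t+1}(\omega_t)\le(1+2\ln(dn))\,\|\omega_{t+1}-\omega_t\| .
\]
These changes total at most $1$. Now telescope, and use the last part of \eqref{eq:event} together with $\eta B^2\sqrt m\le1$. We obtain
\begin{equation}\label{eq:key}
\eta\sum_{t\notin G}\E_tg_t+\kappa\sum_{t\in G}(e_t-B^{-2})\le\ln d+7\le B .
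\end{equation}

\emph{Step 3: proof of (i).} If a vector is returned then $\kappa|G|\ge B^3$. By \eqref{eq:pos} and \eqref{eq:key}, the average of $e_t$ over $G$ is at most $2B^{-2}$. For unit vectors $v,v'$ we have $\|vv^\top-v'v'^\top\|_F^2=2(1-(v\cdot v')^2)$, and hence
\[
\min_\pm\|v\pm v'\|\le\|vv^\top-v'v'^\top\|_F\le\sqrt2\,\|v-v'\| .
\]
Let $H$ be the average of $v_tv_t^\top$ over $G$. The triangle and Cauchy--Schwarz inequalities give $\|H-\omega_1\omega_1^\top\|_F\le2/B+\sqrt2/B\le4/B$. The returned $v$ minimizes $\|H-vv^\top\|_F$ over unit vectors. So $\|vv^\top-\omega_1\omega_1^\top\|_F\le8/B$, which proves (i).

\emph{Step 4: proof of (ii).} Fix a round $t\notin G$. Membership in $G$ is determined before $x_t$ arrives. Let $\mu$ be the measure of Lemma~\ref{lem:geo} for the conditional law of $x_t$. Let $v'=w_t/\|w_t\|$, or any unit vector if $w_t=0$. Then $1-v'^\top U_tv'\ge B^{-2}$.

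Write $U_t=\sum_i\lambda_if_if_i^\top$ with orthonormal $f_i$. By concavity, $\min\{1,\phi^\top U_t\phi\}\ge\sum_i\lambda_i\min\{1,(f_i\cdot\phi)^2\}$. Lemma~\ref{lem:geo}(b) with $b=B^{-4}/2$ now gives
\[
\int_{|v'\cdot\phi|\le b}\min\{1,\phi^\top U_t\phi\}\,d\mu\ge cb\,B^{-2}.
\]
By Lemma~\ref{lem:geo}(a), points with $\phi^\top U_t\phi<B^{-3}$ contribute at most $CbB^{-3}$ to this integral. So the set
\[
E=\{x:\ |v'\cdot\phi|\le b,\ \ \phi^\top U_t\phi\ge B^{-3}\}
\]
has $\mu(E)\ge cbB^{-2}/2\ge4B^{-7}$. Every point of $E$ satisfies the last condition in \eqref{eq:rule}. We remove three sets from $E$, each of measure at most $B^{-7}$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item the points with $\|\phi\|>B\sqrt d$ or $|\omega_t\cdot\phi|>B$, whose measure is at most $(d+1)Ce^{-B/C}$;
\item the points with $|\omega_t\cdot\phi|\le B^{-8}$, whose measure is at most $CB^{-8}$;
\item the points with $h_t<\bar\beta:=\beta(\theta/B^7)$, whose measure is at most $B^{-7}$ by \eqref{eq:noise}.
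\end{itemize}
A query falls in the remaining set with probability at least $\rho B^{-7}$. By \eqref{eq:pos}, $\E_tg_t\ge\rho\bar\beta B^{-15}/2$.

If the call fails then $|G|<n/2$, and \eqref{eq:key} gives
\[
\frac{\bar\beta\sqrt{m/d}}{4B^{17}}=\eta\cdot\frac n2\cdot\frac{\rho\bar\beta}{2B^{15}}\le B+\kappa|G|B^{-2}\le2B .
\]
Thus $m\bar\beta^2\le64\,dB^{36}<dB^{37}$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:orient}
Consider a call \textsc{Orient}$(v,n)$ with $n\le T$ and $nq\ge1$. Suppose that for some $\sigma\in\{-1,+1\}$ we have $\|\sigma v-u_t\|\le9/B$ throughout the call. With probability at least $1-T^{-3}$, the call makes at most $Bnq$ queries, does not return $-\sigma v$, and returns $\sigma v$ if $nq>4B^4/\beta(B^{-7})^2$.
\end{lemma}

\begin{proof}
The number of queries is bounded as in Step 1 above. By Lemma~\ref{lem:geo}(c), except with probability $nCe^{-B/C}$ we have $|(\sigma v-u_t)\cdot x_t|<1/(2R)$ on all rounds. In that case $\sigma Y=\sum_tZ_ty_t\sign(u_t\cdot x_t)$.

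Each term of this sum is bounded by $1$ and has conditional variance at most $q$. By Lemma~\ref{lem:geo}(c) and \eqref{eq:noise}, its conditional mean is at least $q(c-B^{-7})\beta(B^{-7})\ge q\beta(B^{-7})/B$. Freedman's inequality shows that, except with probability $e^{-B/C}$, the sum is at least
\[
nq\,\beta(B^{-7})/B-B\sqrt{nq}.
\]
Both claims about the output follow.
\end{proof}

Call an execution \emph{good} if every call that meets the hypotheses of Lemma~\ref{lem:probe} or Lemma~\ref{lem:orient} also meets its conclusions. Let $n_k$ be the least power of two such that
\begin{equation}\label{eq:nk}
n_k\min\{\theta_k,q\}\ge dB^{37}/\beta(\theta_k/B^7)^2 ,
\end{equation}
with $n_k=\infty$ if there is none. The sequence $n_k$ is nondecreasing.

\begin{lemma}\label{lem:run}
In a good execution, let the window of a run lie in an interval $J$ of rounds over which the total drift is at most $\theta_k/B$, where $k\le K$. Then every $a_j$ with $j\le k$ that the run produces satisfies $\|a_j-u_t\|\le\theta_j/2$ for all $t\in J$. If $n\ge n_k$, the run produces $a_0,\dots,a_k$.
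\end{lemma}

\begin{proof}
Normalization is $1$-Lipschitz on vectors of norm at least one. Since $\|S^{-1}u_t\|\ge1$, a call with width $\theta_j$ has $\|\omega_t-\omega_{t-1}\|\le\|u_t-u_{t-1}\|/\theta_j$. So Lemma~\ref{lem:probe} applies to every call with $j\le k$.

For $j=0$ we have $\omega_t=u_t$. Up to a fixed sign, the vector returned by \textsc{Probe} is within $9/B$ of every $u_t$ with $t\in J$. That call did not fail, so $nq\ge1$ and Lemma~\ref{lem:orient} applies. Hence $\|a_0-u_t\|\le9/B\le1/2$.

Let $j\ge1$ and $a=a_{j-1}$. Let $u$ and $\omega$ be the target and the rescaled target at the start of the call, and let the subscript $\perp$ denote the component orthogonal to $a$. By induction $\|u-a\|\le\theta_j\le1/2$. Hence $u\cdot a\ge7/8$ and $\|S^{-1}u\|\le\sqrt2$, so $\omega\cdot a\ge0.6$. The choice of sign in the run therefore gives $\|v-\omega\|\le8/B$ and $v\cdot a\ge1/2$.

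The vectors $a_j$ and $u$ are the normalizations of $a+\theta_jv_\perp/(v\cdot a)$ and $a+\theta_j\omega_\perp/(\omega\cdot a)$. Thus
\[
\|a_j-u\|\le\theta_j\left\|\frac{v_\perp}{v\cdot a}-\frac{\omega_\perp}{\omega\cdot a}\right\|\le6\,\theta_j\|v-\omega\|\le48\,\theta_j/B .
\]
Adding the drift gives $\|a_j-u_t\|\le49\,\theta_j/B\le\theta_j/2$ on $J$. Finally, if $n\ge n_k$, then \eqref{eq:nk} and the two lemmas rule out a failure in any of these phases.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:drift} and~\ref{thm:static}]
We begin with CAST. A round belongs to at most $K+1$ runs, and each of them queries with probability at most $Cq$. So the expected number of queries is at most $C(K+1)qT\le Q$. There are at most $2T$ calls in all. Executions that are not good therefore contribute at most $2T\cdot T^{-3}\cdot T\le1$ to $\E M$.

Put $W_k=(K+2)n_k$. Call round $t$ \emph{$k$-calm} if $t>2W_k$ and the drift over $J=[t-2W_k,t]$ is at most $\theta_k/B$. Each increment $\|u_i-u_{i-1}\|$ belongs to at most $2W_k$ such intervals. So the number of rounds that are not $k$-calm is at most
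\begin{equation}\label{eq:count}
2W_k(1+BP/\theta_k).
\end{equation}

Let $t$ be $k$-calm in a good execution. The interval $J$ contains a window of length $W_k$ that has ended, and by Lemma~\ref{lem:run} its run produced $a_0,\dots,a_k$. For $j\le k$, the window that supplies $b_j$ started no earlier than this one, so it also lies in $J$. Lemma~\ref{lem:run} gives $\|b_j-u_t\|\le\theta_j/2$. It follows that $\hat k\ge k$, and that
\[
\|b_{\hat k}-u_t\|\le\theta_k/2+\sum_{j>k}2\theta_j\le3\theta_k .
\]
By Lemma~\ref{lem:geo}(c), the probability of a mistake given the history before round $t$ is then at most $C\theta_k$.

Choose $k\le K$ with $\theta\le\theta_k<2\theta$. If a round is not $k$-calm, let $j\le k$ be the least index for which it is not $j$-calm. Either $j=0$ or the round is $(j-1)$-calm, so its mistake probability is at most $C\theta_j$. By \eqref{eq:count},
\[
\E M\le1+CT\theta_k+C\sum_{j\le k}W_j(\theta_j+BP)\le CT\theta+C(K+2)^2B(1+P)\,n_k .
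\]
By \eqref{eq:nk} and the choice of $q$, we have $n_k\le2dB^{39}\beta(\theta/B^7)^{-2}(T/Q+1/\theta)$. This proves Theorem~\ref{thm:drift}.

For Theorem~\ref{thm:static}, take the least $k$ with $C\theta_k\le\epsilon$, where $C$ is the constant of Lemma~\ref{lem:geo}(c), and put $q=\theta_k$. Execute runs of depth $k$ with $n=1,2,4,\dots$, one after another, and return the first $a_k$ produced. In the run with phase length $n$, define $B$ from $T_n=(k+2)n/\delta$. This is allowed because the lemmas use $T$ only through $B$ and the bound $n\le T$.

The execution is good except with probability $\sum_n(k+2)T_n^{-3}\le\delta$. By Lemma~\ref{lem:run} the output is then accurate, and it appears no later than the first $n$ with
\[
n\theta_k\ge dB^{37+14\nu}\beta_0^{-2}\theta_k^{-2\nu}.
\]
That $n$ is $\tO(d\beta_0^{-2}\epsilon^{-1-2\nu})$. A run uses $(k+2)n$ instances and at most $(k+2)Bn\theta_k$ labels. It remains to sum over the runs and substitute $2\nu=(2-2\alpha)/\alpha$.
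\end{proof}

\begin{corollary}\label{cor}
Under Tsybakov noise, put $D=d(1+P)/\beta_0^2$. Then CAST satisfies
\[
\E M\le\tO\left(T\Big(\frac DQ\Big)^{\alpha/(2-\alpha)}+T\Big(\frac DT\Big)^{\alpha/2}\right).
\]
\end{corollary}

\begin{proof}
Let $\theta=(D/Q)^{1/(1+2\nu)}+(D/T)^{1/(2+2\nu)}$, which is at least $1/T$. The claim is that $\E M\le\tO(T\theta)$, and this is trivial if $\theta>1$. Otherwise apply Theorem~\ref{thm:drift}, noting that $D\theta^{-2\nu}T/Q\le T\theta$ and $D\theta^{-1-2\nu}\le T\theta$.
\end{proof}

The two terms meet at $Q=T(D/T)^{\alpha/2}$. So the fully supervised rate is reached with about as many labels as mistakes. For $\alpha=1$, constant $\beta_0$ and $P=\Delta T\ge1$, this is the rate $\sqrt{d\Delta}$ of \cite{HKY}. Moroshko and Crammer \cite{MC} measure drift by $V=\sum_t\|u_t-u_{t-1}\|^2$. Since $P\le\sqrt{TV}$, the corollary also holds with $\sqrt{TV}$ in place of $P$.

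\section{Lower bounds}

In this section the instances are standard Gaussian, and constants may depend on $\alpha$. We write $x=(x^0,x')\in\reals\times\reals^{d-1}$. For $\sigma\in\reals^{d-1}$, let $u(\sigma)$ be the normalization of $(1,\theta\sigma)$, where $\theta$ is chosen in each proof.

The first bound applies to every learner, efficient or not. Its targets move steadily and have $V\le P^2/T$. So Corollary~\ref{cor} is tight whether drift is measured by $P$, by $V$ or per round.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$, $\beta_0\le1/2$ and $P\ge1$. For every learner with budget $Q$ there are targets with $\|u_t-u_{t-1}\|\le P/T$, and labels with profile $\beta_0r^\nu$, such that
\[
\E M\ge cT\min\left\{1,\ \Big(\frac{dP}{\beta_0^2\,Q\ln^\nu T}\Big)^{\alpha/(2-\alpha)}+\Big(\frac{dP}{\beta_0^2\,T}\Big)^{\alpha/2}\right\}.
\]
For a fixed target, reaching disagreement $\epsilon\le c$ with probability $2/3$ from $T$ instances and budget $Q$ requires
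\[
T\ge cd\beta_0^{-2}\epsilon^{-(2-\alpha)/\alpha}\qquad\text{and}\qquad Q\ln^\nu T\ge cd\beta_0^{-2}\epsilon^{-(2-2\alpha)/\alpha}.
\]
\end{theorem}

\begin{proof}
Let $\theta\le1/16$. On every round use $h(x)=\beta_0\min\{1,|x^0|\}^\nu$. This has the required profile because $\Pr[|x^0|<r]\le r$.

Let $\Sigma$ be a largest $1/4$-separated subset of the unit sphere of $\reals^{d-1}$. Then $\ln|\Sigma|\ge cd$ by a volume bound, and $|\Sigma|\ge16$ because the sphere contains a great circle. For distinct $\sigma,\sigma'\in\Sigma$, the halfspaces of $u(\sigma)$ and $u(\sigma')$ disagree with probability at least $\|u(\sigma)-u(\sigma')\|/\pi\ge\theta/18$.

Put $\ell=\lceil2\theta T/P\rceil$, so that $2\ell\le T$. Form $N=\lfloor T/(2\ell)\rfloor\ge T/(4\ell)$ segments of length $2\ell$. Draw $\sigma_0,\dots,\sigma_N$ independently and uniformly from $\Sigma$. On the $i$th round of segment $j$ the target is $u(\bar\sigma_t)$, where
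\[
\bar\sigma_t=\sigma_{j-1}+\min\{1,i/\ell\}(\sigma_j-\sigma_{j-1}).
\]
After the last segment the target stays fixed. Each step has length at most $2\theta/\ell\le P/T$.

Let $I_j$ be the mutual information between $\sigma_j$ and everything the learner has seen by the end of segment $j$, including its coins. If $I_j\le\frac14\ln|\Sigma|$, Fano's inequality shows that any estimate of $\sigma_j$ from these data is wrong with probability at least $1/2$. Apply this to the element of $\Sigma$ whose halfspace is nearest to the learner's prediction rule. Each round of the segment with $i\ge\ell$ then has mistake probability at least $\theta/72$.

To bound $I_j$, compare with the experiment in which segment $j$ is labeled by $u(0)$. Up to the end of that segment, this experiment does not depend on $\sigma_j$. Let $\gamma_t=\bar\sigma_t\cdot x_t'$. Given the $\sigma_j$, it is a centered Gaussian of variance at most one, independent of $x_t^0$. The two label laws differ only if $|x_t^0|\le\theta|\gamma_t|$, and then their divergence is $h\ln\frac{1+h}{1-h}\le4h^2$. The chain rule for divergence gives
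\begin{equation}\label{eq:info}
\sum_jI_j\le4\beta_0^2\,\E\sum_tZ_t(\theta|\gamma_t|)^{2\nu}\one\big[|x_t^0|\le\theta|\gamma_t|\big]\le C\beta_0^2\theta^{2\nu}\min\{\theta T,\ Q\ln^\nu T\}.
\end{equation}
The first term of the minimum follows by dropping $Z_t$ and integrating over $x_t^0$. The second follows by dropping the indicator and splitting at $|\gamma_t|=2\sqrt{\ln T}$, since $\E\big[|\gamma_t|^{2\nu}\one[|\gamma_t|>2\sqrt{\ln T}]\big]\le C/T$.

Take $\theta$ to be a small constant times the minimum in the statement. If $\ell\ge2$, then $N\ge P/(16\theta)$, and \eqref{eq:info} is at most $\frac18N\ln|\Sigma|$. At least half of the segments then have $I_j\le\frac14\ln|\Sigma|$, so $\E M\ge(N/2)\,\ell\,\theta/72\ge cT\theta$. If $\ell=1$, the target on the first round of each segment is independent of the past, and the same bound holds directly. Some realization of the targets attains the average.

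For the last claim, use a single fixed target $u(\sigma)$ with $\sigma$ uniform in $\Sigma$, and take $\theta=37\epsilon$. By Fano's inequality, success forces the right side of \eqref{eq:info} to exceed $\frac14\ln|\Sigma|$.
\end{proof}

The second bound concerns a fixed target and the excess risk $\E\big[h(x)\one[f(x)\ne\sign(u\cdot x)]\big]$ of an arbitrary classifier $f$. We use the active statistical query model of Balcan and Feldman \cite{BF}. A query consists of a filter $\chi(x)\in[0,1]$ and a test $\psi(x,y)\in[-1,1]$. If $\E\chi$ is at least the \emph{filter tolerance}, the answer is within the \emph{tolerance} $\tau$ of $\E[\chi\psi]/\E\chi$. Otherwise the answer is arbitrary. Simulating a query takes about $\tau^{-2}$ labels, which is the measure of label cost in this model.

\begin{theorem}\label{thm:sq}
Fix $\alpha\in(0,1)$ and $A\ge1$. There are $C,\epsilon_0>0$, depending on $\alpha$ and $A$, such that the following holds for all large $d$ and all $\epsilon\in[d^{-A},\epsilon_0]$. No algorithm that makes at most $d^A$ active statistical queries, with filter tolerance $d^{-A}$ and tolerance
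\[
\tau\ge C(\epsilon\ln d)^{(1-\alpha)/\alpha},
\]
achieves excess risk $\epsilon$ with probability $1/2$ on every Gaussian instance with noise profile $r^\nu/4$.
\end{theorem}

The label cost is thus at least $\epsilon^{-(2-2\alpha)/\alpha}$ up to logarithms, which is the dependence on $\epsilon$ in Theorem~\ref{thm:static}. For $\epsilon=d^{-A}$ with $A$ large, it is polynomially above the statistical bound $\tO(d\epsilon^{-(2-2\alpha)})$. The proof places a moment-matching instance, of the kind used in \cite{DKKTZ22} for biased halfspaces, inside a thin band.

\begin{proof}
Let $k=4\lceil A(3+2\nu)\rceil+4$, and let $\gamma$ be a standard Gaussian. For $z\ge1$, let $p_z$ be the polynomial of degree less than $k$ with
\[
\E\big[\gamma^ip_z(\gamma)\one[|\gamma|\le1]\big]=\E\big[\gamma^i\one[\gamma<-z]\big]\qquad(0\le i<k).
\]
This linear system has a fixed positive definite matrix, and its right side tends to zero as $z\to\infty$. Fix $z_0\ge1$ such that $|p_z|\le1/4$ on $[-1,1]$ for all $z\ge z_0$. Put
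\[
F(z,\gamma)=-\one[\gamma<-z]+p_z(\gamma)\one[|\gamma|\le1].
\]
For $z\ge z_0$, the function $F(z,\cdot)$ is orthogonal to all polynomials of degree less than $k$. Moreover, $\frac12+F$ has the sign of $z+\gamma$ and has absolute value in $[1/4,3/4]$.

\emph{The instances.} Let $\theta\le1/(z_0+1)$, and let $\mathcal Z$ be the band $z_0\le x^0/\theta\le z_0+1$. Put $h_0(x)=\frac14\min\{1,|x^0|\}^\nu$. For a unit vector $\sigma$, define a conditional label mean $\lambda_\sigma$ and a reference mean $\lambda_*$ by
\[
\lambda_\sigma(x)=\begin{cases}\frac12+F(x^0/\theta,\sigma\cdot x')&x\in\mathcal Z,\\ h_0(x)\sign(u(\sigma)\cdot x)&x\notin\mathcal Z,\end{cases}
\qquad
\lambda_*(x)=\begin{cases}\frac12&x\in\mathcal Z,\\ h_0(x)\sign(x^0)&x\notin\mathcal Z.\end{cases}
\]
Then $\lambda_\sigma$ has target $u(\sigma)$. Since $|\lambda_\sigma|\ge h_0$, it has the required profile.

For large $d$, random choice gives a set $\Sigma$ of $d^{k/4}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. The targets of distinct $\sigma,\sigma'\in\Sigma$ disagree whenever $x\in\mathcal Z$, $\sigma\cdot x'<-z_0-1$ and $\sigma'\cdot x'>0$. This event has probability at least $c_1\theta$, where $c_1\in(0,1]$ depends only on $k$. Set $\theta=9\epsilon/c_1$, which is admissible if $\epsilon_0$ is small. Since $|\lambda_\sigma|\ge1/4$ on $\mathcal Z$, a classifier has excess risk at most $\epsilon$ for at most one $\sigma\in\Sigma$.

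\emph{One query.} Let $\E\chi\ge d^{-A}$, and put $\bar\psi(x)=\chi(x)(\psi(x,1)-\psi(x,-1))/2$, so that $|\bar\psi|\le\chi$. The exact answers under $\lambda_\sigma$ and $\lambda_*$ differ by $\E[\bar\psi(\lambda_\sigma-\lambda_*)]/\E\chi$. Outside $\mathcal Z$ the two means differ only if $|x^0|\le\theta|\sigma\cdot x'|$. There we have
\[
|\lambda_\sigma-\lambda_*|\le\tfrac12(\theta\ln d)^\nu+\one[|\sigma\cdot x'|>\ln d].
\]
Since $\theta\ge d^{-A}$ and $\Pr[|\gamma|>\ln d]$ is smaller than any power of $1/d$, this region contributes at most $(\theta\ln d)^\nu$ to the difference for large $d$.

Inside the band the difference of the means is $F_\sigma(x)=\one[x\in\mathcal Z]F(x^0/\theta,\sigma\cdot x')$. We have $\E F_\sigma^2\le1$. Expanding $F(z,\cdot)$ in Hermite polynomials gives $|\E F_\sigma F_{\sigma'}|\le|\sigma\cdot\sigma'|^k\le d^{-k/4}$ for $\sigma\ne\sigma'$. The Gram matrix of the $F_\sigma$ therefore has norm at most $2$, so $\sum_\sigma(\E\bar\psi F_\sigma)^2\le2$. Hence all but $2d^{2A(1+\nu)}$ of the $\sigma$ satisfy
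\[
|\E\bar\psi F_\sigma|/\E\chi\le d^{-A\nu}\le(\theta\ln d)^\nu .
\]
For those $\sigma$, the reference answer is valid at every tolerance $\tau\ge2(\theta\ln d)^\nu$.

\emph{All queries.} Let the oracle give the reference answer whenever it is valid. Fix the coins of the algorithm, and consider the execution in which every answer is the reference answer. It is the actual execution for all but $2d^{A(3+2\nu)}\le2|\Sigma|/d$ of the $\sigma$, and its output succeeds for at most one $\sigma$. For a uniformly random $\sigma$, the success probability is thus at most $2/d+1/|\Sigma|<1/2$.
\end{proof}

\section{Conclusions}

For homogeneous halfspaces with log-concave instances and Tsybakov noise, the optimal number of labels for approaching the target can be attained in polynomial time. The same algorithm attains the optimal trade-off between mistakes and queries under an unknown amount of drift. For excess risk, statistical query algorithms cannot improve its dependence on $\epsilon$. The method rests on one identity, by which a matrix learner absorbs the bias of a perceptron-like update.

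Unlike the hinge loss bounds of \cite{MC}, our results need the distributional assumption \eqref{eq:reg}. The powers of the logarithm are large, we have not optimized them, and we report no experiments. It would be useful to have a version with small logarithmic factors, and one that replaces the matrix by a few vectors.

\appendix
\section{Supplementary material}

\subsection{Proof of Lemma~\ref{lem:geo}}

Take a three-dimensional subspace that contains $a$, $v$ and $v'$, and use orthonormal coordinates in it whose first axis is $a$. Let $p$ be the density of the projection of $x$. Under $\mu$, the projection of $\phi$ has density
\[
\tilde p(z)=p(\theta z_1,z_2,z_3)\,\one[|z_1|\le1].
\]
When $|z_1|\le1$ we have $\|z\|-1\le\|(\theta z_1,z_2,z_3)\|\le\|z\|$. So \eqref{eq:reg} gives $\tilde p(z)\le3Re^{-\|z\|/R}$ everywhere, and $\tilde p(z)\ge1/R$ for $\|z\|\le1/R$. Integrating the upper bound over the whole space, over a slab and over the complement of a slab proves (a).

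For (b), rotate the coordinates so that $v'=(1,0,0)$ and $v=(\cos\vartheta,\sin\vartheta,0)$. The box
\[
|z_1|\le b/(2R),\qquad |z_2|\le1/(2R),\qquad |z_3|\le1/(2R)
\]
lies in the slab $|z_1|\le b$ and in the ball of radius $1/R$. On it we have $\tilde p\ge1/R$ and $|v\cdot z|\le1$. The cross term of $(z_1\cos\vartheta+z_2\sin\vartheta)^2$ integrates to zero over the box. So the integral in (b) is at least $R^{-1}\sin^2\vartheta\int_{\text{box}}z_2^2\,dz=cb\sin^2\vartheta$.

The first two claims of (c) follow by integrating the upper and lower bounds of \eqref{eq:reg}, respectively. For the third, the upper bound in \eqref{eq:reg} is integrable and invariant under rotations. The region of disagreement carries a fraction $\vartheta/\pi\le\|v-v'\|/2$ of its integral, where $\vartheta\in[0,\pi]$ is the angle between $v$ and $v'$. \qed

\end{document}
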